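# R-MAX Without Explore or Exploit: A Short Proof of Polynomial Time Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Tennenholtz showed that R-max attains near-optimal average reward in zero-sum stochastic games after polynomially many steps. We give a short proof of their theorem. Each phase of real play is credited with the payoff that the agent's optimistic model assigns to it. Once the samples are accurate, every phase has near-optimal expected credit. On every run, credit equals real reward in all but polynomially many phases. The proof has three advantages: (1) It needs no explore or exploit lemma, no case analysis on the probability of exploring, and no concentration bound on the number of attempts to explore. (2) It does not replace these by a Bellman-equation regret decomposition, and its only imported tool is the Hoeffding–Azuma inequality. (3) It covers the original algorithm with its original sample size, arbitrary adaptive adversaries, and both expected and actual return.

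**Keywords:** Reinforcement Learning, Stochastic Games, R-max, Optimism, Coupling

## 1. Introduction

The R-max algorithm of Brafman and Tennenholtz (2002) is a standard example of provably efficient reinforcement learning. It treats a choice as *unknown* until it has been tried a fixed number of times, and it plans as though unknown choices led to maximal reward forever. Its analysis descends from that of the $E^3$ algorithm (Kearns and Singh, 2002) and rests on a dichotomy: either the current policy is nearly optimal, or it has a noticeable probability of reaching something unknown. A concentration bound then shows that the second case cannot occur too often.

The simplest analyses of R-max that we know are those of Kakade (2003) and Strehl, Li and Littman (2009), together with lecture-note versions such as Jiang's. They treat Markov decision processes (MDPs) and bound how often the agent's policy is poor. They streamline the estimates, but retain the argument through the probability of reaching an unknown choice.

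This part of the argument can be removed. Behind the explore or exploit lemma is a statement about single paths: optimistic and real payoff agree unless the path meets something unknown. The usual proof takes the expectation of this statement, and must later convert the resulting probabilities back into numbers of visits. We add the statement up along the actual run instead. The discrepancy is then bounded by counting, and what remains is the optimistic payoff, which is the quantity that R-max maximizes.

The ingredients have earlier sources. Our credit is the payoff of Brafman and Tennenholtz's optimistic model, read off the real trajectory. Lemma 4 is a form of Kearns and Singh's Simulation Lemma, proved by a classical coupling; Lobel and Parr (2024) use the same overlap of distributions to obtain a sharp version. Drawing samples in advance is a standard device (Lattimore and Szepesvári, 2020; see also Strehl and Littman, 2008, and Zhang et al., 2023).

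Closest in spirit are the regret analyses of confidence-bound algorithms, for MDPs (Jaksch et al., 2010; Azar et al., 2017) and for games (Wei et al., 2017; Xie et al., 2020). They too charge errors to the visits actually made. They do so by telescoping Bellman equations and summing confidence widths, neither of which is needed here. Directly counting the episodes that meet something new is also familiar in deterministic MDPs (e.g., Zanette and Brunskill, 2019). Our contribution is the accounting that makes this count sufficient for R-max in stochastic games.

Section 2 fixes the model and the benchmark, and Section 3 recalls the algorithm. Section 4 contains the proof. Section 5 compares it with the earlier ones.

## 2. Preliminaries

We work in the setting of Brafman and Tennenholtz (2002), with lighter notation.

### 2.1 Stochastic Games

**Definition 1** *A* stochastic game *(SG) has a set $S$ of $N$ states and a set $A$ of $k$ actions. An* entry *is a triple $e=(s,a,b)\in S\times A\times A$. It is played when, in state $s$, the agent chooses $a$ and the adversary simultaneously chooses $b$. The agent then receives $r(e)\in[0,R_{max}]$, and the next state is drawn from a distribution $P_e$ on $S$.*

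The game is fixed-sum, so we do not record the adversary's payoff. A *policy*, for either player, maps each history to a distribution over actions. Since entries determine rewards, we regard a history as a sequence of entries followed by the current state.

Let $U(s,\pi,\rho,t)$ be the expected average reward over $t$ steps from $s$ when the agent follows $\pi$ and the adversary follows $\rho$. The value of $\pi$ is
$$U(\pi)=\min_s\ \liminf_{t\to\infty}\ \inf_\rho\ U(s,\pi,\rho,t).$$

### 2.2 Assumptions, Complexity and Optimality

The agent knows $N$, $k$ and $R_{max}$. It observes the states, both players' actions and its rewards. We make no ergodicity assumption.

Let $\Pi(\epsilon,T)$ be the set of policies with *$\epsilon$-return mixing time* at most $T$. These are the $\pi$ with $U(s,\pi,\rho,t)>U(\pi)-\epsilon$ for all $s$, all $\rho$ and all $t\ge T$. The benchmark $Opt(\Pi(\epsilon,T))$ is the supremum of $U(\pi)$ over this set. We shall compete with the $T$-step maximin value
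$$v=\min_s\ \sup_\pi\ \inf_\rho\ U(s,\pi,\rho,T).$$
Taking $t=T$ in the definition of mixing time gives
$$v\ \ge\ Opt(\Pi(\epsilon,T))-\epsilon. \tag{1}$$
One may also read $Opt$ as the best $T$-step return that a policy in $\Pi(\epsilon,T)$ guarantees from every state. In that case $v\ge Opt$, so (1) still holds.

We use one external result (Hoeffding, 1963; Azuma, 1967; see Cesa-Bianchi and Lugosi, 2006, Appendix A).

**Hoeffding–Azuma inequality.** *Let $X_1,\dots,X_m\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$, with $E[X_j\mid\mathcal F_{j-1}]\ge\mu$ for all $j$. Then for every $\gamma>0$,*
$$\Pr\Big[\frac1m\sum_{j=1}^m X_j<\mu-\gamma\Big]\le \exp(-2m\gamma^2).$$

## 3. The R-max Algorithm

**Input:** $N$, $k$, $R_{max}$, a horizon $T$, and an integer sample size $K$.

**Initialize:** Build a model on the states $S\cup\{G_0\}$, where $G_0$ is a fictitious absorbing state that always pays $R_{max}$. Mark every entry of the real game *unknown*. In the model, let each of them pay $R_{max}$ and lead to $G_0$.

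**Repeat:**

- **Compute and Act:** Find a maximin $T$-step policy in the model from the current state, breaking ties by any fixed rule. Follow it for $T$ steps, stopping early if some entry becomes known.
- **Observe and update:** At the first play of an entry, put its true reward in the model. At its $K$-th play, mark it *known* and replace its transition to $G_0$ by the empirical distribution of its $K$ observed successors.

We call each pass through this loop a *phase*. Given $\epsilon>0$ and $0<\delta<1$, Brafman and Tennenholtz use the sample size
$$K_1=\max\big(\lceil x^3\rceil,\lceil 6y^3\rceil\big)+1,\qquad x=\frac{4NTR_{max}}{\epsilon},\quad y=\ln\frac{6Nk^2}{\delta}.$$
We need only
$$K\ \ge\ 8\Big(\frac{TR_{max}}{\epsilon}\Big)^2\Big(N+\ln\frac{2Nk^2}{\delta}\Big). \tag{2}$$
Their choice satisfies (2), since $K_1\ge\max(x,y)^3\ge x^2y$ and $16N^2y\ge 8(N+y)$.

For the analysis we generate the run as follows. Before play begins, draw a hidden *sample table* holding $K$ successors from $P_e$ for every entry $e$, all independently. The $i$-th play of $e$ uses its $i$-th stored successor if $i\le K$, and a fresh draw from $P_e$ otherwise. No stored successor affects the play before its single use, so the run has the correct distribution.

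Let $\hat P_e$ be the empirical distribution of the successors stored for $e$. It is defined for every entry, whether or not that entry is ever played. *Given the table, a known entry moves according to $\hat P_e$ in the model and according to $P_e$ in the real game.*

## 4. Optimality and Convergence

With $K=K_1$, the following statement gives Theorem 2 of Brafman and Tennenholtz (2002). Their statement speaks of expected return and their proof also treats actual return, so we include both.

**Theorem 2** *Let $T\ge1$, $\epsilon>0$ and $0<\delta<1$, and run R-max with a sample size $K$ satisfying (2). Fix any initial state, any adversary policy, and any*
$$n\ \ge\ \frac{4TR_{max}\,(Nk^2K+1)}{\epsilon}.$$
*Let $\bar r_n$ be the average reward received in the first $n$ steps. With probability at least $1-\delta$, both $\bar r_n$ and its expectation given the sample table are at least*
$$v-\epsilon\ \ge\ Opt(\Pi(\epsilon,T))-2\epsilon.$$

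For $K=K_1$, the bound on $n$ is polynomial in $N$, $k$, $T$, $R_{max}/\epsilon$ and $\ln(1/\delta)$. Dividing the rewards and $\epsilon$ by $R_{max}$, we assume from now on that $R_{max}=1$. We also assume $\epsilon<1$, since otherwise $v-\epsilon\le0$.

Only a few phases can meet an unknown entry, so it is tempting to discard them and study the rest. However, conditioning on not meeting an unknown entry biases the rewards. We therefore keep every phase and give it a credit. Lemma 6 shows that the expected credit is nearly optimal, whatever the probability of exploring may be. We begin with the comparison between $P$ and $\hat P$ that it requires.

**Definition 3** *The sample table is* $\eta$-accurate *if $\hat P_e(B)\ge P_e(B)-\eta$ for every entry $e$ and every $B\subseteq S$.*

A *path* is a sequence $p=(e_1,\dots,e_T)$ of entries. Fix a starting state. For $Q\in\{P,\hat P\}$, an agent policy $\sigma$, and a function $f$ from paths to $[0,1]$, write
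$$g_Q(\sigma,f)=\inf_\rho\ E_Q^{\sigma,\rho}[f].$$
The expectation is over the path produced by $\sigma$, $\rho$ and transitions drawn from $Q$. Thus $g_Q(\sigma,f)$ is what $\sigma$ guarantees when paths are paid according to $f$.

**Lemma 4** *If the table is $\eta$-accurate, then $|g_P(\sigma,f)-g_{\hat P}(\sigma,f)|\le T\eta$ for all $\sigma$ and $f$.*

**Proof** Taking $B=\{s:P_e(s)>\hat P_e(s)\}$ shows that $\sum_s\min(P_e(s),\hat P_e(s))\ge1-\eta$. Fix $\rho$ and run the two processes together. While their histories agree, give them the same actions. After the resulting entry $e$, send both to $s$ with probability $\min(P_e(s),\hat P_e(s))$, for each $s$. With the remaining probability, at most $\eta$, let each move according to its leftover mass and continue independently.

Each process has its correct distribution, and the two paths differ with probability at most $T\eta$. Hence the two expectations of $f$ differ by at most $T\eta$. Now take infima over $\rho$. ■

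**Definition 5** *Fix the model at the start of a phase, and let $r'$ be its reward function. For a path $p$, let $\tau$ be the position of its first unknown entry, with $\tau=T$ if there is none. The* credit *and the* average reward *of $p$ are*
$$c(p)=\frac1T\Big(\sum_{t=1}^{\tau}r'(e_t)+(T-\tau)\Big),\qquad u(p)=\frac1T\sum_{t=1}^Tr(e_t).$$

We have $r\le r'\le1$, with $r'=r$ on known entries. Therefore
$$u\le c\le 1,\qquad\text{and}\qquad c(p)=u(p)\ \text{ if $p$ has no unknown entry.} \tag{3}$$
The credit depends only on $e_1,\dots,e_\tau$. A phase cannot end early without playing an unknown entry, so it always includes these $\tau$ steps. Thus the $j$-th phase of the real run has a well-defined credit $C_j\in[0,1]$, even if it is cut short.

**Lemma 6** *Condition on an $\eta$-accurate table and on any history up to the start of phase $j$. Then the expectation of $C_j$ is at least $v-2T\eta$.*

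**Proof** Start all paths at the current state, and let $\pi$ be the policy chosen for the phase. The prefix $e_1,\dots,e_\tau$ is generated using only transitions out of known entries, and nothing after it affects $c$. This has two consequences.

First, in the real run those transitions are fresh draws from $P$, and the adversary's continuation from the given history is some policy $\rho$. So the conditional expectation of $C_j$ is $E_P^{\pi,\rho}[c]\ge g_P(\pi,c)$.

Second, in the model those transitions follow $\hat P$. The model's $T$-step average reward is exactly $c$, because the last $T-\tau$ steps are spent in $G_0$. So $\pi$ maximizes $g_{\hat P}(\cdot,c)$.

For any policy $\sigma$, we now apply Lemma 4, the optimality of $\pi$, Lemma 4 again, and $c\ge u$:
$$g_P(\pi,c)\ \ge\ g_{\hat P}(\pi,c)-T\eta\ \ge\ g_{\hat P}(\sigma,c)-T\eta\ \ge\ g_P(\sigma,c)-2T\eta\ \ge\ g_P(\sigma,u)-2T\eta.$$
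Finally, $\sup_\sigma g_P(\sigma,u)\ge v$ by the definition of $v$. ■

**Proof of Theorem 2** Let $m=\lfloor n/T\rfloor$, so that $m\ge K$, and let $\bar C=\frac1m\sum_{j=1}^mC_j$. The first $m$ phases end within the first $n$ steps.

Each of the $Nk^2$ entries is played at most $K$ times while unknown. Hence at most $Nk^2K$ phases contain an unknown entry, and such a phase earns at least $0\ge TC_j-T$. Every other phase lasts $T$ steps and, by (3), earns exactly $TC_j$. Rewards are non-negative, so $n\bar r_n\ge Tm\bar C-TNk^2K$. Since $Tm\ge n-T$ and $0\le\bar C\le1$, we obtain *on every run*
$$\bar r_n\ \ge\ \bar C-\frac{T(Nk^2K+1)}{n}\ \ge\ \bar C-\frac\epsilon4. \tag{4}$$

Put $\eta=\epsilon/(4T)$. There are two possible failures.

1. *The table is not $\eta$-accurate.* For fixed $e$ and $B$, the number $\hat P_e(B)$ is an average of $K$ independent indicators with mean $P_e(B)$. By Hoeffding–Azuma, a union bound and (2), this failure has probability at most
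$$Nk^2\,2^N\exp\Big(-\frac{K\epsilon^2}{8T^2}\Big)\le\frac\delta2.$$

2. *The table is $\eta$-accurate, but $\bar C<v-3\epsilon/4$.* Condition on any such table. By Lemma 6, each $C_j$ has expectation at least $v-\epsilon/2$ given the earlier phases. By Hoeffding–Azuma and (2), this failure has probability at most
$$\exp(-m\epsilon^2/8)\le\exp(-K\epsilon^2/8)\le\frac\delta2.$$

With probability at least $1-\delta$ neither failure occurs, and then (4) gives $\bar r_n\ge v-\epsilon$. Moreover, given any $\eta$-accurate table, $\bar C$ has expectation at least $v-\epsilon/2$. By (4), $\bar r_n$ then has expectation at least $v-3\epsilon/4$. Inequality (1) completes the proof. ■

The proof uses only one property of the stopping rule: a phase lasts $T$ steps unless it is cut short after an unknown entry has been played. It therefore also covers the version of R-max that replans whenever it sees a new reward. As in the original theorem, $T$ is an input. Brafman and Tennenholtz separately discuss trying successive values of $T$, and we add nothing to that reduction.

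### 4.1 Repeated Games

When $N=1$, every table is $0$-accurate. We may take $T=K=1$, which gives Brafman and Tennenholtz's algorithm for repeated games, and $v$ is then the value of the matrix game. By Lemma 6, every round has conditional expected credit at least $v$. Credit and reward differ in at most $k^2$ rounds. Hence, for each $n$, with probability at least $1-\delta$,
$$\bar r_n\ \ge\ v-\frac{k^2}{n}-\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

## 5. Conclusion

The guarantee for R-max follows from two facts. The algorithm nearly maximizes the credit it can guarantee (Lemma 6), and its average reward is nearly as large as its average credit (inequality (4)).

Our proof shares with the original one a sampling bound, a simulation estimate, optimism, the pigeonhole principle, and a concentration bound for the return. Three steps of the original and of its later refinements are gone: the inequality relating loss of value to the probability of exploring, the division into cases according to that probability, and the probabilistic argument that attempts to explore eventually succeed. The deterministic count leading to (4) does the work of all three. Interrupted phases need no separate estimate. Because the table is fixed before play, conditioning on accurate samples also leaves the martingale argument intact.

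With the smallest $K$ allowed by (2), the number of steps required is
$$O\Big(Nk^2\Big(\frac{TR_{max}}{\epsilon}\Big)^3\Big(N+\ln\frac{2Nk^2}{\delta}\Big)\Big).$$
We do not claim that this rate is optimal. Algorithms that keep refining their estimates, such as that of Wei et al. (2017), achieve a better dependence on $\epsilon$ under additional connectivity assumptions, with longer proofs.

## References

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. In *Proc. ICML*, 2017.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

R. I. Brafman and M. Tennenholtz. R-max – a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3:213–231, 2002.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

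W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

N. Jiang. Notes on Rmax exploration. Lecture notes, University of Illinois at Urbana-Champaign.

S. M. Kakade. *On the Sample Complexity of Reinforcement Learning.* PhD thesis, University College London, 2003.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

T. Lattimore and C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

A. L. Strehl, L. Li, and M. L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

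A. L. Strehl and M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74:1309–1331, 2008.

C.-Y. Wei, Y.-T. Hong, and C.-J. Lu. Online reinforcement learning in stochastic games. In *Proc. NIPS*, 2017.

Q. Xie, Y. Chen, Z. Wang, and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In *Proc. COLT*, 2020.

A. Zanette and E. Brunskill. Tighter problem-dependent regret bounds in reinforcement learning without domain knowledge using value function bounds. In *Proc. ICML*, 2019.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.
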